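# Nonconvex Markets with Random Demand and Fixed Charges: The Value of Switching Bounds the Duality Gap from Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by line switching in power networks, we study markets in which price-taking players make $m$ binary decisions that may be coupled by arbitrary nonconvex constraints. We make three assumptions. First, consumers have strongly decreasing inverse demand with Gaussian shocks. Second, all other players have bounded trades and costs. Third, the binary decisions carry independent, bounded, random fixed charges with bounded densities. Suppose that adapting these decisions to demand raises expected welfare by $\gamma m$, where $\gamma\le 1$ in suitable units. We prove that the expected duality gap is then at least of order $\gamma^4m$, up to a logarithmic factor in $\gamma$, and that the probability of an equilibrium is exponentially small in $m$. The bounds depend neither on the coupling nor on the number of goods, and the exponent $4$ is optimal. We apply them to power and gas networks of arbitrary topology whose switchable elements are attached to nodes with two-way Gaussian demand and uniformly bounded data. Except with exponentially small probability, no equilibrium has a given positive fraction of these elements switched on, even if a sufficiently small fraction may be priced individually.

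*Key words and phrases.* Energy markets, Nonconvex games, Existence, Duality gap, Line switching.

## 1. Introduction

Energy markets rely on discrete decisions: lines are switched, valves are closed, and plants are started. Such decisions let the system respond to demand, but they also destroy the convexity on which the existence theorem of Arrow and Debreu (1954) rests; see Scarf (1994). This paper shows that the first effect forces the second to matter. The welfare gained by responding to demand yields a lower bound on the distance of the market from equilibrium.

Our starting point is the study of Grübel et al. (2022). They give an algorithm that decides whether a market with a nonconvex transmission system operator (TSO) has an equilibrium, and they ask how often, and under which circumstances, one exists. Of their 102 line-switching test instances, 60 have an equilibrium, but in each of these all switchable lines are off. When they vary the costs of one instance, they also find equilibria with all lines on. They further ask whether approximate equilibria or other pricing schemes can restore existence.

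Most of the related theory gives conditions under which nonconvexities are harmless. An equilibrium exists exactly if the welfare problem and its Lagrangian dual have optimal solutions of equal value; see, e.g., Harks (2020). Existence follows from special combinatorial structure (Baldwin and Klemperer 2019) or from a continuum of agents (Azevedo et al. 2013). For many separate players and few goods, the Shapley–Folkman lemma makes the gap relatively small (Starr 1969; Aubin and Ekeland 1976), and random data can make it smaller still (Dyer and Frieze 1989). Guo et al. (2026) bound lost opportunity costs from above through relaxations. Closest to our question, Hübner (2026) bounds the probability of an equilibrium from below in separable random markets. His bound tends to one as convex players come to outnumber nonconvex ones.

In a network, the number of prices grows with the number of switches, and a single TSO controls switches that interact through physical laws. To our knowledge, no general lower bound on the duality gap is known in this setting. Single switches cannot be analyzed in isolation, because changing one may trigger many others whose effects on prices cancel.

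Our first contribution is such a lower bound. Let $\Delta$ be the expected duality gap. Let the *value of switching* be the expected welfare lost if the $m$ binary decisions must be fixed before demand is known. Assume strongly decreasing inverse demand with Gaussian shocks, bounded trades and costs of the other players, and independent bounded fixed charges with densities at most $1/\rho$. In units in which the shocks have size one, and for $\gamma,\rho\in(0,1]$, we prove
$$
\text{value of switching}\ \ge\ \gamma m
\qquad\Longrightarrow\qquad
\Delta\ \ge\ 2^{-26}\,\frac{\gamma^4\rho^3}{\log^2\!\big(e/(\gamma^2\rho)\big)}\,m .
$$
Equilibria are then exponentially unlikely, and so are approximate equilibria with sublinear total regret. Both exponents are optimal. The proof rests on a refinement of the Gaussian logarithmic Sobolev inequality for nearly deterministic decisions.

Our second contribution concerns energy networks of arbitrary topology, with linear or nonlinear flow laws. Assume in addition that the switchable elements are attached to nodes with two-way Gaussian demand and uniformly bounded data. We show that, as $m$ grows, equilibria survive only if almost all of these elements are off. This is the pattern in the test set of Grübel et al. (2022). Otherwise, a scheme like that of O'Neill et al. (2005) has to price a constant fraction of the switches individually.

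Section 2 introduces the model and Section 3 proves the lower bound. Section 4 treats energy networks, Section 5 shows that the bound is nearly tight, and Section 6 concludes.

## 2. The Market Equilibrium Problem

We use the framework of Grübel et al. (2022). Given prices $\pi\in\mathbb R^{n_\pi}$, each player $i$ of a finite set $I$ solves
$$
\min_{y_i\in Y_i}\ f_i(y_i,\pi):=c_i(y_i)+\pi^\top h_i(y_i).
$$
An *outcome* is a pair $(y,\pi)$ with $y_i\in Y_i$ for all $i$ and $\sum_i h_i(y_i)=0$. Its total *regret*, or lost opportunity cost, is
$$
R(y,\pi):=\sum_{i\in I}\Big(f_i(y_i,\pi)-\inf_{Y_i}f_i(\cdot,\pi)\Big).
$$
A *market equilibrium* is an outcome with zero regret.

There are two kinds of players. A *consumer* $u$ buys a quantity $d_u$ of one good, chosen from a closed interval that contains $0$. His cost is
$$
c_u(d_u)=-\int_0^{d_u}\big(P_u(t)+b_u\big)\,\mathrm dt .
$$
Here $b_u$ is a demand shock. The function $P_u$ is continuous and strongly decreasing: for some $B_u>0$, we have $P_u(t)-P_u(t')\ge B_u(t'-t)$ whenever $t<t'$.

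For every other player, $Y_i$ is an arbitrary non-empty set on which $c_i$ and $h_i$ are bounded. The strategies of these players contain $m$ binary components $z_1,\dots,z_m$ in total, called *switches*. The cost of the owner of switch $a$ includes the fixed charge $\beta_az_a$. Nothing else depends on $b$ or $\beta$. In particular, the switches may interact with each other and with continuous variables in any way.

All players know $b$ and $\beta$. Randomness serves only to describe a population of instances.

**Assumption 1.** There are $\sigma>0$, $\rho\in(0,1]$, and $\lambda>0$ such that the following holds.

1. The vector $(b_u/\sqrt{B_u})_u$ is a $\sigma$-Lipschitz function of a standard Gaussian vector $\omega\in\mathbb R^n$.
2. The charges $\beta_a$ are independent of each other and of $\omega$. Each has a density bounded by $1/(\rho\sigma^2)$ and supported in an interval of length at most $\lambda\sigma^2$.

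For independent normal shocks with variances $\sigma_u^2$, one can take $\sigma^2=\max_u\sigma_u^2/B_u$, which is an amount of money. Part 1 also covers correlated normal and independent uniform shocks. Part 2 holds, for instance, after an arbitrarily small uniform perturbation of given charges.

Let $W(y):=-\sum_ic_i(y_i)$ be the welfare and let $D(\pi):=-\sum_i\inf_{Y_i} f_i(\cdot,\pi)$ be the total optimal profit. Payments cancel in an outcome, so
$$
R(y,\pi)=D(\pi)-W(y). \tag{1}
$$
This identity underlies convex hull pricing; see Gribik et al. (2007).

A *configuration* $z\in\{0,1\}^m$ is feasible if some outcome uses it. Fix a non-empty set $Z$ of feasible configurations. For $z\in Z$, let $W_z$ be the supremum of the welfare and $g_z$ the infimum of the regret over all outcomes that use $z$. By (1),
$$
g_z=\bar W-W_z\ge0,\qquad\text{where }\bar W:=\inf_\pi D(\pi).
$$
These quantities are finite and integrable, because $W(y)\le W_z\le\bar W\le D(0)$ for any fixed outcome using $z$, and $D(0)$ grows at most quadratically in $b$.

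We put $g:=\min_{z\in Z}g_z$ and compare
$$
\Delta:=\mathbb E\min_{z\in Z}g_z
\qquad\text{and}\qquad
\Gamma:=\mathbb E_\beta\min_{z\in Z}\mathbb E_\omega\, g_z .
$$
Thus $\Delta$ is the least expected regret if the configuration may depend on demand, and $\Gamma$ is the least expected regret if it may not. Prices and all other decisions adapt in both cases. If $Z$ contains all feasible configurations, then $g$ is the duality gap and
$$
\Gamma-\Delta=\mathbb E\max_{z}W_z-\mathbb E_\beta\max_{z}\mathbb E_\omega W_z\ \ge 0 \tag{2}
$$
is the value of switching. In particular, $\Gamma$ is at least this value.

## 3. Non-Existence of Equilibria

In this section we bound $\Delta$ from below in terms of $\Gamma$. The idea is to draw a nearly optimal configuration at random. If $\Gamma$ is large and $\Delta$ is small, this configuration must carry much information about demand. The random charges make it nearly deterministic, while small regret makes its distribution vary slowly with demand. We show that these three properties are incompatible.

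We write $\mathcal H$ for entropy, $\mathcal I$ for mutual information, and $\operatorname{ent}(x):=-x\log x-(1-x)\log(1-x)$. Logarithms are natural. We use three standard facts, in which $\omega$ is standard Gaussian.

**(F1)** If a law $\nu$ has relative entropy $K$ with respect to the law of $\omega$, there is a coupling of $\omega$ and $\omega'\sim\nu$ with $\mathbb E|\omega-\omega'|^2\le2K$ (Talagrand 1996). Hence, if $\varphi\ge0$ and $\sqrt{2\varphi}$ is $1$-Lipschitz, Minkowski's inequality gives
$$
(\mathbb E\varphi(\omega))^{1/2}\le(\mathbb E_\nu\varphi)^{1/2}+K^{1/2}. \tag{3}
$$

**(F2)** Let $\xi$ be an independent copy of $\omega$, and let $Q_tr(x):=\mathbb E\,r(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$ be the Ornstein–Uhlenbeck semigroup. Let $r>0$ be bounded and locally Lipschitz with $\mathbb E|\nabla r(\omega)|^2<\infty$. Then $\nabla Q_tr=e^{-t}Q_t\nabla r$, and de Bruijn's identity holds:
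$$
\mathbb E[r\log r]-\mathbb E r\,\log\mathbb E r=\int_0^\infty\mathbb E\,\frac{|\nabla Q_tr|^2}{Q_tr}\,\mathrm dt .
$$
See Chapters 2 and 5 of Bakry et al. (2014).

**(F3)** Suppose a function of $m$ independent variables changes by at most $\lambda$ when one variable changes. Then it falls below its mean by $s$ or more with probability at most $\exp(-2s^2/(m\lambda^2))$ (McDiarmid 1989).

The first lemma collects everything that we need to know about the market.

**Lemma 3.1.** *Suppose Assumption 1 holds, and let $z\in Z$.*

(a) *For every $\beta$, the function $\sqrt{2g_z}$ is $\sigma$-Lipschitz in $\omega$.*

(b) *We have $g_z=\bar W(\omega,\beta)-w_z(\omega)+\beta^\top z$, where $w_z$ does not depend on $\beta$.*

(c) *The function $g_z$ is $1$-Lipschitz in each $\beta_a$.*

*Proof.* (a) Fix an outcome $(y,\pi)$. Let $t_u(b_u)$ be the unique best response of consumer $u$ to $\pi$, and let $r_u(b_u)$ be his regret. By the envelope theorem, $r_u$ is continuously differentiable with $r_u'=t_u-d_u$. Strong concavity of his surplus gives $r_u\ge B_u(t_u-d_u)^2/2$. The regrets of the other players are nonnegative and do not depend on $b$. In the variables $b_u/\sqrt{B_u}$, we therefore have
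$$
|\nabla R|^2=\sum_uB_u(t_u-d_u)^2\le2R .
$$
Hence $\sqrt{2R+s}$ is $1$-Lipschitz in these variables for every $s>0$, and so is $\sqrt{2R}$. The set of outcomes does not depend on $b$, so the infimum $\sqrt{2g_z}$ inherits this property.

(b) All outcomes that use $z$ pay the same charges $\beta^\top z$.

(c) Raising $\beta_a$ by $s\ge 0$ lowers each of $\bar W$ and $W_z$ by an amount in $[0,s]$. $\square$

In the notation of the next lemma, the logarithmic Sobolev inequality of Gross (1975) states that $\mathcal I(z;\omega)\le\mathcal J/2$. We need a bound that improves when two independent samples of $z$ nearly determine each other. It is similar in spirit to the improvement of the Poincaré inequality by Talagrand (1994).

**Lemma 3.2.** *Let $p_x\colon\mathbb R^n\to(0,1]$, $x\in Z$, be locally Lipschitz functions with $\sum_xp_x=1$ and*
$$
\mathcal J:=\mathbb E\sum_{x\in Z}\frac{|\nabla p_x(\omega)|^2}{p_x(\omega)}<\infty .
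$$
*Given $\omega$, draw $z$ and $z'$ independently from $(p_x(\omega))_{x\in Z}$. Then*
$$
\mathcal I(z;\omega)^2\le2\,\mathcal J\,\mathcal H(z'\mid z).
$$

*Proof.* Let $\xi$ be standard Gaussian and independent of $(\omega,z,z')$, and put $\omega_t:=e^{-t}\omega+\sqrt{1-e^{-2t}}\,\xi$. Consider $X\in\{z,z',(z,z')\}$ and let $r_x(\omega):=\mathbb P(X=x\mid\omega)$. Since $(\omega,\omega_t)$ is exchangeable, $\mathbb P(X=x\mid\omega_t)=Q_tr_x(\omega_t)$. Define the *score* of $X$ as $(\nabla\log Q_tr_x)(\omega_t)$, evaluated at $x=X$. Denote the scores of $z$, $z'$, and $(z,z')$ by $s_t$, $s_t'$, and $v_t$. Summing (F2) over $x$ gives
$$
\mathcal I(z;\omega)=\int_0^\infty\mathbb E|s_t|^2\,\mathrm dt,\qquad
\mathcal I(z,z';\omega)=\int_0^\infty\mathbb E|v_t|^2\,\mathrm dt .
$$

The identity $\sum_{x'}\nabla Q_t(p_xp_{x'})=\nabla Q_tp_x$ shows that $\mathbb E[v_t\mid z,\omega_t]=s_t$. By orthogonality,
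$$
\int_0^\infty\mathbb E|v_t-s_t|^2\,\mathrm dt=\mathcal I(z,z';\omega)-\mathcal I(z;\omega)\le\mathcal H(z'\mid z).
$$
By symmetry, the same bound holds with $s_t'$ in place of $s_t$. Consequently,
$$
\int_0^\infty\mathbb E|s_t-s_t'|^2\,\mathrm dt\le4\,\mathcal H(z'\mid z). \tag{4}
$$

Now consider $s_0=\nabla\log p_z(\omega)$, which satisfies $\mathbb E|s_0|^2=\mathcal J$. The commutation rule in (F2) gives $s_t=e^{-t}\,\mathbb E[s_0\mid z,\omega_t]$. Moreover,
$$
\mathbb E[s_0\mid\omega,\xi,z']=\sum_x\nabla p_x(\omega)=0,
$$
so $s_0$ is orthogonal to $s_t'$. It follows that
$$
\mathbb E|s_t|^2=e^{-t}\,\mathbb E[s_0^\top s_t]=e^{-t}\,\mathbb E\big[s_0^\top(s_t-s_t')\big].
$$
Integrating over $t$ and using the Cauchy–Schwarz inequality and (4), we obtain
$$
\mathcal I(z;\omega)\le(\mathcal J/2)^{1/2}\big(4\,\mathcal H(z'\mid z)\big)^{1/2}.\qquad\square
$$

We can now prove the main result. Step 1 of the proof is a smoothed version of the isolation argument of Mulmuley et al. (1987); see also Beier and Vöcking (2006). Step 3 bounds the gain from an adaptive choice by the information it uses, an idea found in Russo and Zou (2016).

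**Theorem 3.3.** *Consider a market as in Section 2 that satisfies Assumption 1, and any non-empty set $Z$ of feasible configurations. Suppose that $\Gamma\ge\gamma\sigma^2m$ for some $\gamma\in(0,1]$, and put*
$$
\delta:=2^{-26}\,\frac{\gamma^4\rho^3}{\log^2\!\big(e/(\gamma^2\rho)\big)} .
$$
*Then $\Delta\ge\delta\sigma^2m$. Moreover,*
$$
\mathbb P\big(g\le\delta\sigma^2m/8\big)\le e^{-\delta m/8}+e^{-\delta^2m/(2\lambda^2)} . \tag{5}
$$

*Proof.* After dividing all $g_z$ and $\beta_a$ by $\sigma^2$, we may assume that $\sigma=1$. Let $\tau\in(0,1/2]$, to be chosen later, and put $T:=\rho\tau/2$. Given $(\omega,\beta)$, draw $z$ and $z'$ independently from the Gibbs distribution
$$
p_x:=\frac{e^{-g_x/T}}{\sum_{x'\in Z}e^{-g_{x'}/T}},\qquad x\in Z .
$$
Let $G:=\mathbb E\,g_z$, where the expectation includes this draw.

*Step 1: The draw is nearly deterministic and nearly optimal.* Let $\chi_a:=\mathbb P(z_a=1\mid\omega,\beta)$, and fix $\omega$ and all charges other than $\beta_a$. By Lemma 3.1 (b), the term $\bar W$ cancels from $p_x$. Hence $\chi_a$ is either constantly $0$, constantly $1$, or of the form $(1+e^{(\beta_a-t_a)/T})^{-1}$ with $t_a$ independent of $\beta_a$. In the last case, $\partial\chi_a/\partial\beta_a=-\chi_a(1-\chi_a)/T$.

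The density of $\beta_a$ is at most $1/\rho$. Substituting $s=\chi_a$ therefore gives
$$
\mathbb E\,\varphi(\chi_a)\le\frac\tau2\int_0^1\frac{\varphi(s)}{s(1-s)}\,\mathrm ds
$$
for every continuous $\varphi\ge0$ with $\varphi(0)=\varphi(1)=0$.

With $\varphi(s)=2s(1-s)$, we get $\mathbb P(z_a\ne z_a')\le\tau$. Since $z'$ is determined by $z$ and the indicators of these $m$ events,
$$
\mathcal H(z'\mid z,\beta)\le m\operatorname{ent}(\tau)\le m\tau\log(e/\tau). \tag{6}
$$
With $\varphi=\operatorname{ent}$, the integral equals $2\sum_{j\ge1}j^{-2}<4$. Subadditivity of entropy then gives $\mathcal H(z\mid\omega,\beta)\le2\tau m$. Moreover, $p_x\le e^{-(g_x-g)/T}$, that is, $g_x\le g-T\log p_x$. Taking expectations yields
$$
G\le\Delta+T\,\mathcal H(z\mid\omega,\beta)\le\Delta+\rho\tau^2m . \tag{7}
$$

*Step 2: Small regret limits the information on demand.* Lemma 3.1 (a) gives $|\nabla_\omega g_x|^2\le2g_x$ almost everywhere. Furthermore,
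$$
\nabla_\omega\log p_x=-\frac1T\Big(\nabla_\omega g_x-\sum_{x'}p_{x'}\nabla_\omega g_{x'}\Big).
$$
A variance is at most the corresponding second moment, so
$$
\mathbb E\,|\nabla_\omega\log p_z|^2\le\frac{2G}{T^2}=\frac{8G}{\rho^2\tau^2}.
$$
We apply Lemma 3.2 for each fixed $\beta$, take square roots, and average over $\beta$ using the Cauchy–Schwarz inequality. Together with (6), this gives
$$
\mathcal I(z;\omega\mid\beta)^2\le\frac{16\,G\,m\log(e/\tau)}{\rho^2\tau}. \tag{8}
$$

*Step 3: Small regret requires information on demand.* Fix $\beta$ and $x\in Z$. Apply (3) with $\varphi=g_x$ and with $\nu$ equal to the law of $\omega$ given $\beta$ and $z=x$. The left-hand side of (3) is at least $(\min_{x'}\mathbb E_\omega g_{x'})^{1/2}$. Under the joint law of $(\beta,z)$, the term $\mathbb E_\nu\varphi$ has mean $G$, and $K$ has mean $\mathcal I(z;\omega\mid\beta)$. Minkowski's inequality thus gives
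$$
\sqrt\Gamma\le\sqrt G+\sqrt{\mathcal I(z;\omega\mid\beta)} .
$$
Hence $G\ge\gamma m/4$ or $\mathcal I(z;\omega\mid\beta)\ge\gamma m/4$. In the first case directly, and in the second by (8), we obtain
$$
G\ge\frac{\gamma^2\rho^2\tau}{256\log(e/\tau)}\,m . \tag{9}
$$

*Step 4: Choice of $\tau$.* Let $L:=\log(e/(\gamma^2\rho))\ge1$ and $\tau:=2^{-13}\gamma^2\rho/L$. Then
$$
\log(e/\tau)=L+13\log2+\log L\le16L,
$$
so (9) implies $G\ge2\rho\tau^2m$. By (7), we conclude that $\Delta\ge\rho\tau^2m=\delta m$.

*Step 5: The tail bound.* The function $\bar g(\beta):=\mathbb E_\omega g$ has mean $\Delta\ge\delta m$. By Lemma 3.1 (c) and (F3),
$$
\mathbb P(\bar g\le\delta m/2)\le e^{-\delta^2m/(2\lambda^2)}.
$$
Fix $\beta$ with $\bar g(\beta)>\delta m/2$, and suppose that the event $\{g\le\delta m/8\}$ has conditional probability $e^{-K}>0$. The law $\nu$ of $\omega$ given this event has relative entropy $K$. As a minimum of $1$-Lipschitz functions, $\sqrt{2g}$ is $1$-Lipschitz. Thus (3) yields $\sqrt{\delta m/2}\le\sqrt{\delta m/8}+\sqrt K$, that is, $K\ge\delta m/8$. This proves (5). $\square$

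Since $\Delta\le\Gamma$ always holds, the theorem characterizes the large markets in this model that are approximately in equilibrium.

**Corollary 3.4.** *Consider a sequence of markets as in Section 2 with $m\to\infty$ that satisfy Assumption 1 with fixed $\sigma$, $\rho$, and $\lambda$. Let $Z$ contain all feasible configurations.*

(a) *The expected duality gap is $o(m)$ if and only if $\Gamma=o(m)$. The latter means that expected regret $o(m)$ is attainable with a configuration that does not depend on demand.*

(b) *If an equilibrium exists with probability at least $e^{-o(m)}$, then both the value of switching and the expected duality gap are $o(m)$.*

*Proof.* If $\Gamma$ is not $o(m)$, then $\Gamma\ge\gamma\sigma^2m$ along a subsequence for some fixed $\gamma\in(0,1]$. By Theorem 3.3, $\Delta\ge\delta\sigma^2m$ along this subsequence, and the probability of $g=0$ decays exponentially. If $\Gamma=o(m)$, then both $\Delta$ and the value in (2) are $o(m)$. $\square$

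**Remark 3.5.** (a) If every player is $\varepsilon$-optimal in an outcome, its regret is at most $\varepsilon|I|$. When $|I|=O(m)$, the bound (5) therefore also applies to $\varepsilon$-equilibria with a configuration in $Z$, for a sufficiently small constant $\varepsilon$.

(b) A strong common factor in demand makes $\sigma$ large. One can then condition on this factor and apply the theorem to the remaining shocks.

(c) We have not optimized the constant $2^{-26}$. The theorem describes scaling and is not a numerical prediction for small networks.

## 4. Applications in Energy Networks

Theorem 3.3 applies to any flow model once $\Gamma$ is known to be large. We now show that, in a broad class of networks, this is automatic for configurations in which many elements are switched on.

Let $(V,A)$ be a directed graph without loops, and let $A_+\subseteq A$ be the set of switchable arcs. The TSO chooses potentials $\theta_u$ from given sets, flows with $|q_a|\le\bar q_a<\infty$, and switches $z_a$ for $a\in A_+$. An arc that is switched off has $q_a=0$ and imposes no further condition. Every other arc $a=(u,v)$ imposes an arbitrary relation between $\theta_u$, $\theta_v$, and $q_a$. Examples are the DC law used in transmission switching (Fisher et al. 2008) and the Weymouth law for gas,
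$$
\theta_u-\theta_v-\theta_a^{\mathrm{shift}}=X_aq_a
\qquad\text{and}\qquad
\theta_u^2-\theta_v^2=\Lambda_aq_a|q_a| ,
$$
each combined with any flow bounds.

At every priced node, the TSO is paid for the net inflow, which has to equal consumption minus production. The TSO pays the fixed charges and, on each arc, a bounded nonnegative transportation cost that depends only on the flow and vanishes at zero flow.

Each producer is located at one node and has a finite capacity and bounded nonnegative variable costs. A producer may be a *switchable unit*. Such a unit has zero output and cost when off. When on, it pays its fixed charge and may face further output restrictions. Consumers are as in Section 2.

The $m$ switches are the switchable arcs and units. We call the end nodes of switchable arcs and the locations of switchable units *hubs*.

**Assumption 2.** There is $M\ge2$ such that the following holds.

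1. Each hub $u$ is priced and has one consumer, with net demand $d_u\in\mathbb R$ and inverse demand $b_u-B_ud_u$. The TSO faces no separate constraint on the net inflow at a hub.
2. The intercepts $b_u$ at the hubs are independent and normal, with means in $[-M,M]$. Their standard deviations and the slopes $B_u$ lie in $[1/M,M]$. All other demands are deterministic.
3. At each hub, the capacities of the incident arcs and of the local producers sum to at most $M$.
4. The charges are independent of each other and of $b$, lie in $[1/M,M]$, and have densities at most $M$.

There is no restriction on the topology, the reactances, or the pressure loss coefficients. Away from the hubs, the net inflows may be constrained arbitrarily, for instance at unpriced inner nodes. Apart from the random data, the main departure from the model of Grübel et al. (2022) is Part 1, which requires that energy can be both bought and sold at a hub.

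We also allow some switches to be taken out of the market. For $S\subseteq\{1,\dots,m\}$ and $\zeta\in\{0,1\}^S$, the *restricted market* $(S,\zeta)$ adds the constraint $z_S=\zeta$ to the strategy sets. For an outcome with configuration $z$, let $R_S$ be its regret in the restricted market $(S,z_S)$. Thus $R_\emptyset=R$.

Suppose an outcome becomes an equilibrium once the players receive payments that depend only on $z_S$. Then $R_S=0$. This covers individual prices for the switches in $S$, as in O'Neill et al. (2005).

We write $|z|:=\sum_az_a$.

**Lemma 4.1.** *Under Assumption 2, there is $\varepsilon_0>0$, depending only on $M$, such that*
$$
\mathbb E_\omega\,g_z\ge\varepsilon_0\,(|z|-|S|)
$$
*in every restricted market $(S,\zeta)$, for every feasible configuration $z$ and every $\beta\in[1/M,M]^m$.*

*Proof.* Let $p$ denote the vector of hub prices. Consider the total optimal profit of all players other than the hub consumers, and let $\Phi(p)$ be its infimum over the remaining prices. The function $\Phi$ is convex and does not depend on the hub intercepts. It is finite by (1). By Part 3 of Assumption 2, it is $M$-Lipschitz in each coordinate. We have
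$$
\bar W=\min_p\ \sum_{u\text{ hub}}\frac{(b_u-p_u)^2}{2B_u}+\Phi(p).
$$
From now on, let $p=p(b)$ be the unique minimizer. As a proximal map, $p(\cdot)$ is nonexpansive in the norm $(\sum_ux_u^2/B_u)^{1/2}$. The vector $((b_u-p_u)/B_u)_u$ is a subgradient of $\Phi$, so
$$
|p_u-b_u|\le M^2 . \tag{10}
$$
By (1), $g_z$ is the infimum of the regret over outcomes with configuration $z$ and hub prices $p(b)$.

Call a switchable arc $(u,v)$ *unprofitable* if $|p_u-p_v|\le1/(2M^2)$. Call a switchable unit at $u$ unprofitable if $p_u\le0$. An unprofitable element that is on earns at most $1/(2M)$ and pays at least $1/M$.

The owners can switch off all such elements outside $S$ simultaneously. Indeed, the TSO can keep all potentials and all other flows unchanged, so that only the net inflows at hubs change. Hence
$$
g_z\ge\frac1{2M}\,\big|\{a\notin S: z_a=1\text{ and }a\text{ is unprofitable}\}\big| .
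$$
It remains to bound the probability of being unprofitable from below in terms of $M$. By (10), a unit at $u$ is unprofitable whenever $b_u\le-M^2$, which settles this case.

For an arc $(u,v)$, the event $|b_v|\le2M$ has probability at least $1/2$. On this event, fix all intercepts except $t=b_u$ and consider $s(t):=p_u-p_v$. By nonexpansiveness, $s$ is $2M$-Lipschitz. By (10), we have $|s(t)-(t-b_v)|\le2M^2$, so $s$ has a zero $t_0$ with $|t_0|\le3M^2$. The arc is unprofitable whenever $|t-t_0|\le1/(4M^3)$. This interval lies in $[-4M^2,4M^2]$, where the density of $b_u$ has a positive lower bound that depends only on $M$. $\square$

The lemma concerns one fixed configuration, whereas the market may choose among as many as $2^m$ after demand is known. Theorem 3.3 shows that this choice cannot remove the regret.

**Theorem 4.2.** *For all $M\ge2$ and $\kappa\in(0,1]$ there is $\varepsilon>0$ with the following property. In every network that satisfies Assumption 2, with probability at least $1-2e^{-\varepsilon m}$, we have*
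$$
R_S(y,\pi)\ge\varepsilon m
$$
*simultaneously for all outcomes with $|z|\ge\kappa m$ and all sets $S$ with $|S|\le\varepsilon m$. In particular, with this probability, no equilibrium has $\kappa m$ or more elements switched on.*

*Proof.* Every restricted market satisfies Assumption 1 with $\sigma^2=M^3$, $\rho=M^{-4}$, and $\lambda=1$. Fix $(S,\zeta)$ with $|S|\le\kappa m/2$. Let $Z$ be the set of feasible configurations of this market with $|z|\ge\kappa m$. If $Z$ is empty, there is nothing to show for this pair. Otherwise, Lemma 4.1 gives $\Gamma\ge\varepsilon_0\kappa m/2$. By Theorem 3.3, there is $\varepsilon_1>0$, depending only on $M$ and $\kappa$, such that
$$
\mathbb P(g\le\varepsilon_1m)\le2e^{-\varepsilon_1m}.
$$

For $\varepsilon\le1/2$, there are at most $\exp(m(\operatorname{ent}(\varepsilon)+\varepsilon\log2))$ pairs $(S,\zeta)$ with $|S|\le\varepsilon m$. Choose $0<\varepsilon\le\min\{\kappa/2,\varepsilon_1/2\}$ with $\operatorname{ent}(\varepsilon)+\varepsilon\log2\le\varepsilon_1/2$. A union bound completes the proof. $\square$

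Note that $S$ may be chosen after demand and charges are known. Some condition on $|z|$ is necessary, because the switchable elements might be useless and remain off. For unit commitment, this possibility is easy to exclude.

**Corollary 4.3.** *Suppose Assumption 2 holds and every switch is a unit that can produce at least $1/M$ at a total variable cost of at most $M$. Then the conclusion of Theorem 4.2 holds for all outcomes, with $\varepsilon$ depending only on $M$. In particular, an equilibrium exists with probability at most $2e^{-\varepsilon m}$.*

*Proof.* If $b_u\ge4M^2$, then $p_u\ge3M^2$ by (10). A unit at $u$ that is off and not in $S$ then has regret at least $3M-M-M=M$. Thus Lemma 4.1 holds with $m$ in place of $|z|$, after decreasing $\varepsilon_0$. Repeat the proof of Theorem 4.2 with $\kappa=1$ and with $Z$ containing all feasible configurations of the restricted market. $\square$

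## 5. Tightness of the Bounds

We now show that the powers of $\gamma$ and $\rho$ in the bound on $\Delta$ cannot be reduced. We also show that the probability of an equilibrium need not decay faster than exponentially in $m$.

**Proposition 5.1.** *Let $\rho\in(0,1]$, let $k\ge3$ and $N\ge1$ be integers, and put $m:=Nk$ and $\gamma:=1/(1000k)$. There is a market with $m$ switches that satisfies Assumption 1 with $\sigma=1$ and $\lambda=\rho$ such that, for $Z=\{0,1\}^m$,*
$$
\Gamma\ge\gamma m
\qquad\text{and}\qquad
\Delta\le2\cdot10^{12}\,\gamma^4\rho^3\log^3(k/\rho)\,m .
$$
*This market has an equilibrium with probability at least $e^{-N}$.*

*Proof.* Put $q:=(\rho/k)\log(k/\rho)$, so that $\rho/k\le q\le1/e$. The market consists of $N$ independent blocks, each with its own good. Regrets add up over the blocks, so it suffices to study one.

A block has a consumer with utility $\omega d-d^2/2$ for $d\in\mathbb R$, where $\omega$ is standard normal. It also has an operator with $k$ switches, whose charges are uniform on $[0,\rho]$. The operator chooses $z\in\{0,1\}^k$ and $t\in[0,1]$, supplies $(-1)^{|z|}(q+t)$, and pays $t+\sum_j(\beta_j-\rho/2)z_j$.

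Let $e_+$ and $e_-$ be the minima of $\sum_j(\beta_j-\rho/2)z_j$ over even and odd $|z|$, respectively. Then
$$
\eta:=|e_+-e_-|=\min_j|\beta_j-\rho/2|\le\tfrac12,
\qquad
\mathbb P(\eta\ge2q)\le e^{-4qk/\rho}=(\rho/k)^4\le q^4 .
$$

To bound $\Gamma$, fix $\beta$ and a configuration $z$ with $|z|$ even; the odd case is symmetric. If $\omega\le-3$, then $W_z\le-e_+$. The cheapest odd configuration with $t=1$ has welfare at least $3/2-e_-$. Thus $g_z\ge3/2-\eta\ge1$ on an event of probability greater than $1/1000$. Summing over the blocks gives $\Gamma\ge N/1000=\gamma m$.

To bound $\Delta$, note that the optimal profits of the two parities at price $\pi$ are
$$
\pm q\pi+\max\{\pm\pi-1,0\}-e_\pm .
$$
They coincide at a unique price $\pi^*$. The operator's supply correspondence is monotone and has a closed graph. Its values are intervals except at $\pi^*$, where an open interval of some length $\ell\le2(1+q)\le4$ is missing.

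Demand equals $\omega-\pi$. Hence an equilibrium exists unless $\omega-\pi^*$ lies in the missing interval, which has conditional probability at most $0.4\,\ell$. In that case, the price $\pi^*$ and the nearer end point give an outcome with regret at most $\ell^2/8$.

If $\eta<2q$, then $|\pi^*|<1$ and $\ell=2q$. The expected gap of a block is therefore at most $0.4q^3+2q^4\le2q^3$. Hence $\Delta\le2Nq^3$, which is the claimed bound. Finally, a block has no equilibrium with probability at most $0.8q+q^4\le1/e$, and $(1-1/e)^N\ge e^{-N}$. $\square$

Two of our assumptions cannot be dropped.

**Example 5.2** (Deterministic Charges). In the construction above, take $k=1$, $q=0$, and $\beta_1=\rho/2$. The operator can then supply any $d\in[-1,1]$ at cost $|d|$, so an equilibrium always exists. Nevertheless, $\Gamma\ge m/1000$. Here the switch merely divides a convex problem into two halves.

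**Example 5.3** (Constant Inverse Demand). Take $m$ separate goods. For each, a consumer has utility $\omega_ad$ on $[0,1]$, and a producer supplies $z_a$ at cost $\beta_az_a$, with $\beta_a$ uniform on $[0,1]$. The price $\beta_a$ always supports an equilibrium. The value of switching is $m\,\mathbb E\max\{\omega_1-\beta_1,0\}$, which is linear in $m$.

## 6. Conclusion

We considered markets with strongly decreasing random demand and random fixed charges. In such markets, the duality gap is sublinear in the number of switches exactly if sublinear regret is attainable with switches that ignore demand. If switching has a value proportional to this number, neither exact equilibria nor approximate equilibria with sublinear regret can be expected. This holds however the switches are coupled.

Several questions remain open. First, the bound on the expected gap is optimal up to logarithmic factors, but we do not know the optimal dependence of the rate in (5) on $\gamma$ and $\rho$. Second, Example 5.2 excludes a general theorem for deterministic charges, but Theorem 4.2 might hold for identical positive charges or without two-way trade at the hubs. Finally, passive gas networks have no switches. Our results do not apply to them and do not explain why Grübel et al. (2022) found an equilibrium in every gas instance that they solved.
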